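\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs,pifont}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}

\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\ndot}{n_{\scriptscriptstyle\bullet}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
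\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\E}{E}

\title{A Short Proof of the Kullback--Leibler Bound for\\
Subset Selection in Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Subset selection in linear mixed models (LMMs) chooses fixed and random effects jointly. Thompson, Wand, and Wang bounded the Kullback--Leibler divergence of the resulting estimator using concentration inequalities, Lipschitz estimates, and an $\epsilon$-net. This paper proves their theorem in a few lines, with no added assumptions, by applying a trace bound to the formula for the divergence between two Gaussians. The proof is deterministic and reveals that their inequality holds at every feasible parameter. We therefore also give a short proof of a bound that does use the fit to the data. It retains the logarithmic dependence on the number of predictors and contains neither the Lipschitz constants nor the sample size.
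\end{abstract}

\section{Introduction}
\label{sec:introduction}

Linear mixed models (LMMs) describe clustered data by letting regression coefficients vary from one cluster to the next. For responses $\by_i\in\mathbb{R}^{n_i}$ and predictors $\bX_i\in\mathbb{R}^{n_i\times p}$, the model considered here is
\begin{equation}
\label{eq:lmm}
\by_i=\bX_i(\bbeta+\mathbf{u}_i)+\boldsymbol{\varepsilon}_i,\quad i=1,\dots,m,
\end{equation}
with independent random effects $\mathbf{u}_i\sim\mathrm{N}(\mathbf{0},\sigma^2\operatorname{diag}(\bgamma))$ and noise $\boldsymbol{\varepsilon}_i\sim\mathrm{N}(\mathbf{0},\sigma^2\bI)$. \citet{Thompson2025} estimate sparse $\bbeta$ and $\bgamma$ by $\ell_0$ regularized maximum likelihood. Our subject is their main statistical result, their Theorem~2, which bounds the Kullback--Leibler (KL) divergence between the true and fitted models in finite samples.\footnote{Their Theorem~1, on the convergence of coordinate descent, is a separate result that we do not revisit.}

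Related guarantees come from two lines of work. For models without random effects, \citet{Raskutti2011} bound the prediction error of best subset selection, and \citet{Gendre2008} and \citet{Baraud2009} bound the KL risk of model selection when variances are unknown. For LMMs, \citet{Schelldorfer2011} bound the KL divergence of an $\ell_1$ regularized estimator with prespecified random effects, while \citet{Chen2026} study support recovery for a moment-based estimator. None of these results covers the estimator of \citet{Thompson2025}, and the only proof of their bound known to us is the original. It controls the deviation of the log-likelihood from its mean uniformly over the parameter space, using four lemmas and a covering argument. Table~\ref{tab:tools} compares its ingredients with ours.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lcccc}
\toprule
& \shortstack{Tail\\bounds} & \shortstack{Union\\bound} & \shortstack{Lipschitz\\estimates} & $\epsilon$-net \\
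\midrule
\citet{Thompson2025} & \cmark & \cmark & \cmark & \cmark \\
Theorem~\ref{thrm:main} (their bound) & \xmark & \xmark & \xmark & \xmark \\
Theorem~\ref{thrm:refined} (no Lipschitz term) & \cmark & \cmark & \xmark & \xmark \\
\bottomrule
\end{tabular}
\caption{Tools used by each proof.}
\label{tab:tools}
\end{table}

Our starting point is that the random effects add a matrix of small \emph{trace} to the covariance. This fact has two consequences. First, the divergence can be bounded directly on the whole feasible set, and the resulting bound is already smaller than that of \citet{Thompson2025}. Their theorem follows at once. Second, the classical argument for best subset selection extends to LMMs without discretizing the variance parameters. This second result is not needed for the first. We include it to show that a short proof remains available when the slack in the original statement is reduced by deleting its Lipschitz term.

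Section~\ref{sec:statistical} states the original guarantee and our deterministic form of it. Section~\ref{sec:refined} gives the refinement, and Section~\ref{sec:concluding} concludes. The two proofs are in the appendices.

\section{Statistical Guarantee}
\label{sec:statistical}

\subsection{Setup}

The assumptions are those of \citet[Section~4.1]{Thompson2025}. Stack the clusters into $\by\in\mathbb{R}^{\ndot}$ and $\bX\in\mathbb{R}^{\ndot\times p}$, where $\ndot=\sum_{i=1}^mn_i$. The matrix $\bX$ is fixed, and each of its columns has $\ell_2$ norm one. Writing $\bx_{ik}$ for column $k$ of $\bX_i$, model \eqref{eq:lmm} has covariance $\sigma^2\bV(\bgamma)$, where
\begin{equation}
\label{eq:vmat}
\bV(\bgamma)=\bI+\sum_{k=1}^p\gamma_k\bK_k,\qquad
\bK_k=\operatorname{bdiag}(\bx_{1k}\bx_{1k}^\top,\dots,\bx_{mk}\bx_{mk}^\top).
\end{equation}
For a sparsity level $s\in\{1,\dots,p\}$ and bounds $\bar\beta,\bar\gamma\geq0$, the feasible set is
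\begin{equation*}
\cC(s)=\left\{(\bbeta,\bgamma)\in\mathbb{R}^p\times\mathbb{R}_+^p:\|\bbeta\|_0\leq s,\ \|\bbeta\|_\infty\leq\bar\beta,\ \|\bgamma\|_\infty\leq\bar\gamma,\ \Supp(\bgamma)\subseteq\Supp(\bbeta)\right\}.
\end{equation*}
We observe $\by\sim\mathrm{N}(\bX\bbeta^0,\sigma^2\bV(\bgamma^0))$, with $(\bbeta^0,\bgamma^0)\in\cC(s)$ and $\sigma^2>0$ given. The estimator $(\hat{\bbeta},\hat{\bgamma})$ is any minimizer over $\cC(s)$ of
\begin{equation*}
l(\bbeta,\bgamma)=\log\det\{\sigma^2\bV(\bgamma)\}+\frac{1}{\sigma^2}(\by-\bX\bbeta)^\top\bV^{-1}(\bgamma)(\by-\bX\bbeta),
\end{equation*}
and its loss is measured by
\begin{equation*}
D(\bbeta,\bgamma):=\operatorname{KL}\left[\mathrm{N}\left(\bX\bbeta^0,\sigma^2\bV(\bgamma^0)\right)\parallel\mathrm{N}\left(\bX\bbeta,\sigma^2\bV(\bgamma)\right)\right].
\end{equation*}

\subsection{Result}

Theorem~2 of \citet{Thompson2025} asserts that, for $\delta\in(0,1]$, the inequality
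\begin{equation}
\label{eq:original}
D(\hat{\bbeta},\hat{\bgamma})\leq C\max\left\{(1+\bar\gamma s)\max\left(\sqrt{\ndot\Pi},\Pi\right),\frac{s\bar\beta}{\sigma}\sqrt{(1+\bar\gamma s)\Pi}\right\}
\end{equation}
holds with probability at least $1-\delta$. Here $C$ is a universal constant and
\begin{equation}
\label{eq:pi}
\Pi=s\log(p/s)+\max\{L(\delta),L\}s\sqrt{s}(\bar\beta+\bar\gamma)+\log(1/\delta).
\end{equation}
The quantities $L(\delta)$ and $L$ are their bounds on the Lipschitz constants of $l$ and $\E[l]$:
\begin{align*}
L(\delta)&=\sqrt{2s}\max\left(\frac{2}{\sigma^2}\{2\bar\beta s+g(\delta)\},\,1+\frac{1}{\sigma^2}\{2\bar\beta s+g(\delta)\}^2\right), \\
L&=\sqrt{2s}\max\left(\frac{8}{\sigma^2}\bar\beta s,\,2+\frac{16}{\sigma^2}\bar\beta^2s^2+\bar\gamma s\right),
\end{align*}
with $g(\delta)=\sigma\sqrt{1+\bar\gamma s}\,\{\ndot+2\sqrt{\ndot\log(1/\delta)}+2\log(1/\delta)\}^{1/2}$. For us these formulas serve only to define $\Pi$, and no Lipschitz property enters the proof.

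\begin{theorem}
\label{thrm:main}
For every $\delta\in(0,1]$ and every $(\bbeta,\bgamma)\in\cC(s)$,
\begin{equation*}
D(\bbeta,\bgamma)\leq\bar\gamma s+\frac{2s^2\bar\beta^2}{\sigma^2}\leq\frac{\Pi}{2}.
\end{equation*}
In particular, \eqref{eq:original} holds with $C=1/2$ and with probability one.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The term $\bar\gamma s$ accounts for the covariance and the term $2s^2\bar\beta^2/\sigma^2$ for the mean. The estimates behind them are close to ones in the proofs of Lemmas~3 and~4 of \citet{Thompson2025}, where the eigenvalues of $\bV(\bgamma^0)$ and the norm of $\bX(\bbeta-\bbeta^0)$ are bounded for use in tail inequalities. We bound the trace instead of the largest eigenvalue, and we apply the estimates to the divergence itself.

Theorem~\ref{thrm:main} also affects how \eqref{eq:original} should be read. The inequality is satisfied by the output of any algorithm that stays in $\cC(s)$, including the null model $(\mathbf{0},\mathbf{0})$, so it cannot distinguish good estimators from bad ones. Sharper Lipschitz constants would not change this. Suppose $L$ is any Euclidean Lipschitz constant for $\E[l]$ on each set $\{(\bbeta,\bgamma)\in\cC(s):\Supp(\bbeta)\subseteq\cA\}$ with $|\cA|\leq s$. Each of these sets contains the origin and lies within distance $\sqrt{s}(\bar\beta+\bar\gamma)$ of it. Passing through the origin gives
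\begin{equation*}
2D(\bbeta,\bgamma)=\E[l(\bbeta,\bgamma)]-\E[l(\bbeta^0,\bgamma^0)]\leq2L\sqrt{s}(\bar\beta+\bar\gamma)\leq2\Pi.
\end{equation*}

\section{Refined Guarantee}
\label{sec:refined}

The preceding discussion raises the question of whether the middle term of \eqref{eq:pi} can be dropped. The next result shows that it can, for any feasible point that fits the data at least as well as the truth.

\begin{theorem}
\label{thrm:refined}
Let $\delta\in(0,1]$ and $\Pi_0=s\log(ep/s)+\log(1/\delta)$. With probability at least $1-\delta$, every $(\bbeta,\bgamma)\in\cC(s)$ such that $l(\bbeta,\bgamma)\leq l(\bbeta^0,\bgamma^0)$, and in particular $(\hat{\bbeta},\hat{\bgamma})$, satisfies
\begin{equation*}
D(\bbeta,\bgamma)\leq256(1+\bar\gamma s)\Pi_0.
\end{equation*}
The conclusion remains valid for $\bar\beta=\infty$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:refined}.
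\end{proof}

When $p\geq2s$, we have $\Pi_0\leq3\{s\log(p/s)+\log(1/\delta)\}$. Theorem~\ref{thrm:refined} then gives \eqref{eq:original} with the Lipschitz term deleted from $\Pi$ and both square root terms deleted from the maximum. When $\bar\gamma=0$, it reduces to the known prediction bound for best subset selection \citep{Raskutti2011,Rigollet2015}. Our proof borrows the projection and union bound used for that result, together with the usual moment generating function bound for weighted $\chi^2$ variables \citep[as in][]{Laurent2000}. The added step is a completion of the square that handles the estimated covariance.

Linear growth in $\bar\gamma$ is unavoidable in Theorem~\ref{thrm:refined}. Take $\ndot=p=s=1$, $\bX=1$, $\sigma=1$, $\bar\beta=\infty$, and $(\beta^0,\gamma^0)=(1,\bar\gamma)$. The estimator is $(y,0)$, and its divergence is at least $(y-1)^2/2$, which is distributed as $(1+\bar\gamma)\chi_1^2/2$.

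\section{Concluding Remarks}
\label{sec:concluding}

The KL bound of \citet{Thompson2025} follows from a trace inequality and the triangle inequality. Adding one union bound over supports yields a guarantee free of Lipschitz constants. Both of our bounds, like the original, grow at least linearly in $\bar\gamma$. This matters when predictors with entries of order one are rescaled to unit norm, because $\bar\gamma$ is then typically of order $\ndot$. Showing that the divergence per observation vanishes in that regime calls for further information about the clusters, and we do not pursue it here.

\appendix

\section{Proof of Theorem~\ref{thrm:main}}
\label{app:main}

Write $\bV=\bV(\bgamma)$, $\bV_0=\bV(\bgamma^0)$, and $\bd=\bX(\bbeta-\bbeta^0)/\sigma$. Each $\bK_k$ in \eqref{eq:vmat} is positive semi-definite with trace $\sum_{i=1}^m\|\bx_{ik}\|_2^2=1$. Therefore
\begin{equation}
\label{eq:trace}
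\bV\succeq\bI\qquad\text{and}\qquad0\leq\log\det\bV\leq\tr(\bV-\bI)=\|\bgamma\|_1\leq\bar\gamma s,
\end{equation}
where we apply $\log x\leq x-1$ to the eigenvalues of $\bV$. The same holds for $\bV_0$. Since $\bV^{-1}\preceq\bI$, we also have $\tr(\bV^{-1}\bV_0)\leq\tr(\bV_0)\leq\ndot+\bar\gamma s$. The formula for the divergence between two Gaussians now gives
\begin{equation}
\label{eq:kl}
2D(\bbeta,\bgamma)=\underbrace{\tr(\bV^{-1}\bV_0)-\ndot}_{\leq\bar\gamma s}+\underbrace{\log\det\bV-\log\det\bV_0}_{\leq\bar\gamma s}+\bd^\top\bV^{-1}\bd.
\end{equation}
The columns of $\bX$ are unit vectors, so
\begin{equation*}
\bd^\top\bV^{-1}\bd\leq\|\bd\|_2^2\leq\|\bbeta-\bbeta^0\|_1^2/\sigma^2\leq4s^2\bar\beta^2/\sigma^2.
\end{equation*}
By definition $L\geq2$ and $L\geq4s\bar\beta/\sigma^2$, and both logarithms in \eqref{eq:pi} are nonnegative. Hence
\begin{equation*}
2D(\bbeta,\bgamma)\leq2\bar\gamma s+4s^2\bar\beta^2/\sigma^2\leq Ls(\bar\gamma+\bar\beta)\leq\Pi.
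\end{equation*}
The maximum in \eqref{eq:original} is at least $\Pi$, which proves the last claim. \qed

\section{Proof of Theorem~\ref{thrm:refined}}
\label{app:refined}

There are two steps. We first bound the divergence by one of $\binom{p}{s}$ fixed quadratic forms in the noise, and then bound these forms simultaneously. Keep the notation of Appendix~\ref{app:main}, and put
\begin{equation*}
\tau=\bar\gamma s,\qquad\bh=\bV_0^{-1/2}(\by-\bX\bbeta^0)/\sigma\sim\mathrm{N}(\mathbf{0},\bI).
\end{equation*}
For $\cA\subseteq\{1,\dots,p\}$ of size $s$, let $\cA'=\cA\cup\Supp(\bbeta^0)$. Let $\bP_\cA$ be the orthogonal projection onto the span of the columns of $\bX$ indexed by $\cA'$, and define the nonrandom matrices
\begin{equation*}
\bG_\cA=\bar\gamma\sum_{k\in\cA'}\bK_k,\qquad\bQ_\cA=9\bG_\cA+18(1+\tau)\bP_\cA.
\end{equation*}

\paragraph{Reduction to Quadratic Forms}

Take $(\bbeta,\bgamma)\in\cC(s)$ with $l(\bbeta,\bgamma)\leq l(\bbeta^0,\bgamma^0)$, and choose $\cA\supseteq\Supp(\bbeta)$ of size $s$. Then $\bP_\cA\bd=\bd$, $\bV-\bI\preceq\bG_\cA$, and $\bV_0-\bI\preceq\bG_\cA$. Set $q=\bh^\top\bG_\cA\bh$ and $\|\ba\|_*^2=\ba^\top\bV^{-1}\ba$. By \eqref{eq:trace}, the eigenvalues of $\bV$ lie in $[1,1+\tau]$, so
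\begin{equation}
\label{eq:norms}
\|\ba\|_*^2\leq\|\ba\|_2^2\leq(1+\tau)\|\ba\|_*^2\quad\text{for all }\ba\in\mathbb{R}^{\ndot}.
\end{equation}

Let $\br=(\by-\bX\bbeta)/\sigma=\bV_0^{1/2}\bh-\bd$. The assumption on $l$ and the determinant bounds in \eqref{eq:trace} give $\|\br\|_*^2\leq\|\bh\|_2^2+\tau$. Also, $\bh^\top\br\geq\|\bh\|_2^2-\bh^\top\bd$ because $\bV_0^{1/2}\succeq\bI$. Completing the square, the terms $\|\bh\|_2^2$ cancel and we obtain
\begin{equation}
\label{eq:square}
\|\br-\bV\bh\|_*^2=\|\br\|_*^2-2\bh^\top\br+\bh^\top\bV\bh\leq\tau+2\bh^\top\bd+q.
\end{equation}
Now decompose
\begin{equation*}
\bd=(\bV_0^{1/2}-\bI)\bh-(\bV-\bI)\bh-(\br-\bV\bh).
\end{equation*}
For $x\geq1$, both $(\sqrt{x}-1)^2$ and $(x-1)^2/x$ are at most $x-1$. Applied to the eigenvalues of $\bV_0$ and $\bV$, respectively, these inequalities show that
\begin{equation*}
\|(\bV_0^{1/2}-\bI)\bh\|_*^2\leq\|(\bV_0^{1/2}-\bI)\bh\|_2^2\leq q,\qquad\|(\bV-\bI)\bh\|_*^2\leq q.
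\end{equation*}
The squared norm of a sum of three vectors is at most three times the sum of their squared norms, so \eqref{eq:square} yields
\begin{equation*}
\|\bd\|_*^2\leq3\tau+9q+6\bh^\top\bd.
\end{equation*}
By the Cauchy--Schwarz inequality and \eqref{eq:norms},
\begin{equation*}
6\bh^\top\bd\leq6\sqrt{1+\tau}\,\|\bP_\cA\bh\|_2\|\bd\|_*\leq\tfrac12\|\bd\|_*^2+18(1+\tau)\|\bP_\cA\bh\|_2^2.
\end{equation*}
Thus $\frac12\|\bd\|_*^2\leq3\tau+\bh^\top\bQ_\cA\bh$. Substituting into \eqref{eq:kl}, which does not involve $\bar\beta$, gives
\begin{equation}
\label{eq:reduction}
D(\bbeta,\bgamma)\leq4\tau+\bh^\top\bQ_\cA\bh.
\end{equation}

\paragraph{Union Bound}

Fix any $\cA$ of size $s$. Since $\tr(\bG_\cA)\leq2\tau$ and $\tr(\bP_\cA)\leq2s$, the positive semi-definite matrix $\bQ_\cA$ has largest eigenvalue at most $36(1+\tau)$ and trace at most $54s(1+\tau)$. The eigenvalues $\mu_j$ of $\bQ_\cA/\{144(1+\tau)\}$ therefore lie in $[0,1/4]$ and sum to at most $3s/8$. Using $-\log(1-x)\leq2x$ on $[0,1/2]$, we get
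\begin{equation*}
\E\left[\exp\left\{\frac{\bh^\top\bQ_\cA\bh}{144(1+\tau)}\right\}\right]=\prod_j(1-2\mu_j)^{-1/2}\leq\exp\Big(2\sum_j\mu_j\Big)\leq e^{3s/4}.
\end{equation*}
Markov's inequality and a union bound over the $\binom{p}{s}\leq(ep/s)^s$ choices of $\cA$ give
\begin{equation*}
\Pr\left[\max_{|\cA|=s}\bh^\top\bQ_\cA\bh>(1+\tau)(108s+144\Pi_0)\right]\leq\left(\frac{ep}{s}\right)^se^{-\Pi_0}=\delta.
\end{equation*}
Outside this event, \eqref{eq:reduction} and $1\leq s\leq\Pi_0$ imply $D(\bbeta,\bgamma)\leq256(1+\tau)\Pi_0$ for all the parameters in the statement. \qed

\end{document}
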